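# Age-Aware CSMA on Conflict Graphs: The Largest Gain Is Θ(n/log n)

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maatouk, Assaad, and Ephremides introduced a CSMA protocol in which the back-off rate of each link is proportional to its Age of Information (**AoI**). For two links, they reported a gain of up to 20% over optimized age-blind CSMA. We determine how large this gain can be on arbitrary conflict graphs, in the collision-free model with exponential transmission times. Over all networks of $n$ links, the largest ratio between the two optimized average ages is $\Theta(n/\log n)$. First, we prove that no scheduling policy, even a centralized one, beats the best age-blind CSMA by more than a factor $130n/\ln n$. Then, we construct a planar bipartite network on which age-proportional back-off has bounded average age, while every choice of constant rates gives $\Omega(n/\log n)$. This network uses transmission times and coefficients spread over a polynomial range. Finally, we exhibit networks of identical links with one common coefficient in which the gain is $\Omega(n^{1/3}/\log^2 n)$.

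## I. Introduction

Monitoring and control applications need recent data, and their sources often share a wireless medium without a coordinator. The AoI [1] measures freshness as the time since the newest delivered packet was generated. Yates and Kaul [2] showed how to compute it using Stochastic Hybrid Systems (**SHSs**) with constant transition rates. This led to the optimization of Carrier Sense Multiple Access (**CSMA**) with constant back-off rates [3].

Maatouk, Assaad, and Ephremides [4] extended the SHS method to rates that are polynomials in the ages. In their main application, link $i$ starts transmitting at rate $a_ix_i(t)$, where $x_i(t)$ is its age. They proved stability in a single collision domain and asked how much this dependence on the age can gain. Their two-link simulation gave up to 20%.

Related results suggest that the gain should be modest. In slotted networks, a centralized scheduler that ignores the ages is within a factor two of optimal [5], even under general interference constraints [6]. Later age-aware protocols, including Fresh-CSMA [7] and age-threshold CSMA [8], were studied in a single collision domain. On other conflict graphs, however, constant rates can starve links for long periods [9], [10]. One known remedy is to silence the network periodically by an added mechanism [11]. The rule of [4] has no such mechanism, since each link only multiplies its own age by a constant. We show that this rule can nevertheless attain, in order of magnitude, the largest gain available to any policy. To our knowledge, neither this order nor an unbounded gain for the rule was previously known. Our contributions are the following:

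- For every network with $n\ge2$ links, we prove that the best age-blind CSMA is within a factor $130n/\ln n$ of every policy (Theorem 1).
- We construct planar bipartite networks on which the rule of [4] gains a factor $\Omega(n/\log n)$ over all constant rates (Theorem 2). The transmission times and coefficients depend on the link and span a polynomial range.
- We show that an unbounded gain does not require such heterogeneity. On a complete multipartite network of identical links, one common coefficient gains $\Omega(n^{1/3}/\log^2n)$ (Theorem 3).

All results concern the idealized model of Section II. The conflict graph is essential, because in a single collision domain the gain is at most three (Remark 1).

Section III collects the tools, and Section IV proves the upper bound. Sections V and VI give the two constructions, and Section VII concludes. The longer proofs are in the appendices. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute and have not been optimized.

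## II. System Model

### A. Environment

A *network* consists of a conflict graph on $n$ links and mean transmission times $h_1,\dots,h_n>0$. The set $q(t)$ of active links is always an independent set. A link is *free* when it and all its neighbors are silent, and only a free link may start a transmission. Sensing is instantaneous, and there are no collisions.

When link $i$ starts, it generates a fresh packet. The transmission lasts an independent exponential time of mean $h_i$ and is not interrupted. The monitor age $x_i(t)$ grows at unit rate and drops to the age of the packet upon delivery. A *state* consists of $q$, the monitor ages, and the packet ages. Unless stated otherwise, all links are initially silent with age zero. The complete graph gives the environment analyzed in [4].

### B. Policies

We compare three classes of policies.

1. **Age-blind CSMA:** a free link $i$ starts at a constant rate $R_i>0$.
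2. **Age-aware CSMA:** a free link $i$ starts at rate $a_ix_i(t)$, where $a_i>0$. On every graph, this is a polynomial age-dependent SHS in the sense of [4].
3. **Arbitrary policies:** starts are chosen by any causal rule, which may be centralized and randomized.

The average ages are

$$\Delta_i=\limsup_{t\to\infty}\frac1t\int_0^t\mathbb E[x_i(s)]\,ds,\qquad \overline\Delta=\frac1n\sum_{i=1}^n\Delta_i .$$

Let $\overline\Delta_{\rm blind}$, $\overline\Delta_{\rm aware}$, and $\overline\Delta_{\rm opt}$ be the infima of $\overline\Delta$ over the three classes. The *gain* of a network is $\overline\Delta_{\rm blind}/\overline\Delta_{\rm aware}$.

## III. Preliminaries

### A. Arbitrary Policies

We begin with the usual relation between age and throughput (cf. [5], [6]).

**Lemma 1.** For any policy with $\overline\Delta<\infty$, there is a random independent set $I$ whose marginals $\rho_i=\Pr(i\in I)$ satisfy $\rho_i\ge h_i/(2\Delta_i)$.

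*Proof.* Let $N_i(t)$ count the deliveries of link $i$ by time $t$. Then $\mathbb E[N_i(t)]=h_i^{-1}\int_0^t\Pr(i\in q(s))\,ds$. The age is at least the time since the last delivery, so

$$\int_0^tx_i(s)\,ds\ge \frac{t^2}{2(N_i(t)+1)}.$$

Apply Jensen's inequality, and let the law of $I$ be a subsequential limit of the time-averaged law of $q$. ∎

### B. Age-Blind CSMA

With constant rates, $q(t)$ is an irreducible reversible Markov chain. Its stationary law has the product form [12]

$$\pi(q)=\frac1Z\prod_{j\in q}\lambda_j,\qquad \lambda_j=R_jh_j .$$

Write $\pi_i=\pi(i\in q)$. Let $\nu_i$ be the law of $q\setminus i$ given $i\in q$. Equivalently, $\nu_i$ is $\pi$ conditioned on $i$ being free. The Dirichlet form of the chain is

$$\mathcal E(u)=\sum_q\pi(q)\sum_{j\in q}\frac{(u(q)-u(q\setminus j))^2}{h_j}.$$

The next lemma adapts the extremal characterization of mean hitting times [13, Ch. 3].

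**Lemma 2.** Under age-blind CSMA,

$$\Delta_i=2h_i+\max_u\frac{(\mathbb E_\pi u)^2}{\mathcal E(u)},\tag{1}$$

where $u$ ranges over the nonzero functions that vanish whenever $i\in q$. In particular, $\Delta_i\ge h_i/\pi_i$.

*Proof.* Let $u_*(q)$ be the mean hitting time of $\{q:i\in q\}$. The first-step equations give $\mathcal E(u_*,u)=\mathbb E_\pi u$ for every admissible $u$, where $\mathcal E(\cdot,\cdot)$ is the associated bilinear form. By Cauchy–Schwarz, the maximum in (1) equals $\mathbb E_\pi u_*$. Taking $u=\mathbf 1\{i\notin q\}$ in the same identity gives

$$\pi_i\,\mathbb E_{\nu_i}u_*=h_i(1-\pi_i).\tag{2}$$

Since the chain is finite and irreducible, $\Delta_i$ is the stationary mean age. By time reversal, it is the mean time until the end of the first transmission of $i$ that starts after time zero. If $i$ is active at time zero, it finishes after mean time $h_i$ and leaves the chain with law $\nu_i$. Hence

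$$\Delta_i=h_i+\mathbb E_\pi u_*+\pi_i\big(h_i+\mathbb E_{\nu_i}u_*\big)=2h_i+\mathbb E_\pi u_* .$$

Finally, $u=\mathbf 1\{i\notin q\}$ in (1) gives $\Delta_i\ge 2h_i+h_i(1-\pi_i)^2/\pi_i\ge h_i/\pi_i$. ∎

### C. Age-Aware CSMA

We use two elementary facts repeatedly. First, a link that makes no start in $[s,t]$ has age at least $t-s$ at time $t$. Second, let $\Lambda$ be the integral, over a given interval, of the total starting rate of a set of links. The exponential supermartingale gives

$$\Pr(\text{none of these links starts in the interval},\ \Lambda\ge y)\le e^{-y}.\tag{3}$$

The following estimates hold whatever the neighbors of a link do.

**Lemma 3.** Consider a link with parameters $(h,a)$, in any network and from any state. Put $\gamma=ah^2$.

(a) For a bounded stopping time $\tau$, the expected number of starts in $[0,\tau]$ other than the first is at most $\sqrt a\,\mathbb E[\tau]$. A start at time zero may serve as the first. Consequently, at most $2+t\sqrt a$ transmissions meet $[0,t]$ on average.

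(b) The expected time in $[0,t]$ during which the link is free is at most

$$\sqrt{2/a}+(t+h)\,\frac{1+\ln(1+\gamma)}{\gamma}.$$

(c) If $\gamma\ge1$, then with probability $1-O(h/t)$ the link is silent for a total time of at least $t/(20\gamma)$ in $[0,t]$.

*Proof.* See Appendix A. ∎

**Lemma 4.** Suppose that, from every state, link $i$ starts within time $L$ with probability at least $\delta$. Then, from every state and for all integers $r\ge0$,

$$\Pr\big(x_i(t)>r(L+h_i)\big)\le(1-\delta/2)^r\qquad\text{for }t\ge r(L+h_i).$$

From the default initial state, the bound holds for all $t$. In particular, $\Delta_i\le2(L+h_i)/\delta$, and every moment of $x_i(t)$ is bounded in $t$.

*Proof.* In each window of length $L+h_i$, a packet is generated and delivered with conditional probability at least $\delta(1-e^{-1})\ge\delta/2$. Apply this to the $r$ windows preceding $t$. From the default state, $x_i(t)\le t$, which covers smaller $t$. ∎

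## IV. Upper Bound on the Gain

Given any policy, we imitate a scaled-down version of its activity with constant rates. The first step shows that the scaling keeps $Z$ small, so that the network is often empty.

**Proposition 1.** Let $I$ be a random independent set with positive marginals $\rho_i$, and let $0<\kappa\le1/2$. There are constant rates for which $\pi_i=\kappa\rho_i$ for all $i$ and $\ln Z\le4\kappa n$.

*Proof.* Every interior point of the convex hull of the independent sets is the marginal vector of some product-form law; see [12] or [14, Thm. 3.3]. The hull is closed under decreasing coordinates, so $\kappa\boldsymbol\rho$ is an interior point. Choose $\boldsymbol\lambda$ accordingly, and set $S=\kappa\sum_i\rho_i\ln\lambda_i$.

Form $J$ by keeping each element of $I$ independently with probability $2\kappa$. Writing $\operatorname{Ent}$ for entropy, Gibbs' variational principle gives

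$$\ln Z=\operatorname{Ent}(\pi)+S,\qquad \ln Z\ge\operatorname{Ent}(J)+2S .$$

Therefore, $\ln Z\le2\operatorname{Ent}(\pi)-\operatorname{Ent}(J)$. Subadditivity and conditioning give, respectively,

$$\operatorname{Ent}(\pi)\le\sum_i\kappa\rho_i\ln\frac e{\kappa\rho_i},\qquad \operatorname{Ent}(J)\ge\operatorname{Ent}(J\mid I)\ge\sum_i2\kappa\rho_i\ln\frac1{2\kappa}.$$

It follows that $\ln Z\le2\kappa\sum_i\rho_i\ln(2e/\rho_i)\le2\kappa n\ln(2e)\le4\kappa n$. ∎

A sufficient throughput does not by itself give a small age, because deliveries may cluster. We control this effect with canonical paths [15] through the empty state.

**Proposition 2.** Under age-blind CSMA,

$$\Delta_i\le2h_i+\frac{2h_i}{\pi_i}+2Z^4\sum_j\pi_jh_j .$$

*Proof.* See Appendix B. ∎

**Theorem 1.** Every network with $n\ge2$ links satisfies

$$\overline\Delta_{\rm blind}\le\frac{130\,n}{\ln n}\,\overline\Delta_{\rm opt}.$$

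*Proof.* Take a policy with finite ages $\Delta_i$, and let $\boldsymbol\rho$ be given by Lemma 1. Then $h_i\le h_i/\rho_i\le2\Delta_i$. Apply Proposition 1 with $\kappa=\ln n/(32n)$, so that $Z^4\le\sqrt n$. By Proposition 2, the resulting age of link $i$ is at most

$$4\Delta_i+\frac{4\Delta_i}\kappa+4\sqrt n\,\kappa n\,\overline\Delta .$$

Averaging over $i$ gives the factor $4+128n/\ln n+\frac18\sqrt n\ln n$. This is at most $130n/\ln n$, because $n/\ln n\ge e$ and $\ln^2n\le16e^{-2}\sqrt n$. ∎

**Remark 1.** In a single collision domain, a routine variant of the factor-two argument of [5] bounds the gain by three. There, $u_*(\{j\})=h_j+u_*(\emptyset)$ for $j\ne i$. Thus (1) and (2) give $\Delta_i=h_i/\pi_i+\sum_j\pi_jh_j$ for constant rates (cf. [3]). Under an arbitrary policy, every age is at least the elapsed time of the current transmission. Each transmission of $j$ therefore contributes a mean area of at least $h_j^2$, and $\Delta_i\ge\sum_j\rho_jh_j$. Letting $\pi_j\uparrow\rho_j$ and using Lemma 1 yields $\overline\Delta_{\rm blind}\le3\overline\Delta_{\rm opt}$.

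## V. A Network That Attains the Bound

### A. Network Description

The network $\mathcal N_m$ has $n=3m+2$ links. A *gate* $g$ and a *hub* $c$ are joined by $m$ internally disjoint paths

$$g\;-\;p_i\;-\;b_i\;-\;v_i\;-\;c,\qquad i=1,\dots,m .$$

There are no other conflicts, so the graph is planar and bipartite. The parameters are listed below, where $\theta$ is a small absolute constant fixed in Appendix D.

| Link | Mean transmission time | Coefficient |
|---|---|---|
| gate $g$, hub $c$ | $2$ | $\theta$ |
| key $p_i$ | $m^{-5}$ | $m^{7}$ |
| blocker $b_i$ | $m^{-5}$ | $m^{17}$ |
| sensor $v_i$ | $1$ | $m^{5}$ |

A bounded average age requires order $m$ sensors to be active on average. Yet the hub can start only when all of them are silent. We show that constant rates cannot meet both demands, whereas age-proportional rates can.

### B. Age-Blind Performance

Given the states of $g$ and $c$, the paths are independent under $\pi$. The number of active sensors is therefore concentrated near at most three values, and the chain rarely moves between them. This is a bottleneck argument in the spirit of [9], [10], applied uniformly over all rates.

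**Proposition 3.** On $\mathcal N_m$, every choice of constant rates gives $\overline\Delta=\Omega(n/\log n)$.

*Proof.* See Appendix C. ∎

### C. Age-Aware Performance

Informally, a blocker leaves gaps that occupy about a fraction $m^{-7}$ of the time. These gaps are too short for its sensor, but they suffice for a key whose age has grown to order one. While the key transmits, the blocker is silent and the sensor can start.

The dependence on the age matters at the next step. A key that has just delivered is young and hence slow to restart. Even when nothing blocks it, it is active for at most a fraction $m^{-3/2}$ of the time, so the $m$ keys together rarely obstruct the gate. A long transmission of the gate disables every key. The sensors then finish and are held off by their blockers, and the hub becomes free.

**Proposition 4.** For large $m$, age-aware CSMA on $\mathcal N_m$ with the above coefficients gives $\Delta_c=O(\sqrt m\log m)$ and $\Delta_i=O(1)$ for every other link. All moments of all ages are bounded in time, so the system is Lagrange stable in the sense of [4].

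*Proof.* See Appendix D. ∎

**Theorem 2.** For every sufficiently large $n$, there is a planar bipartite network of $n$ links with

$$\overline\Delta_{\rm aware}=O(1),\qquad\overline\Delta_{\rm blind}=\Omega(n/\log n).$$

Consequently, over all conflict graphs on $n$ links and all mean transmission times,

$$\sup\frac{\overline\Delta_{\rm blind}}{\overline\Delta_{\rm aware}}=\Theta\!\left(\frac n{\log n}\right)\qquad\text{and}\qquad\sup\frac{\overline\Delta_{\rm blind}}{\overline\Delta_{\rm opt}}=\Theta\!\left(\frac n{\log n}\right).$$

*Proof.* To reach exactly $n$ links, add to $\mathcal N_m$ at most two isolated links with $h=a=1$. Their ages are $O(1)$ by Lemma 4. Propositions 3 and 4 give the first claim. The second follows from Theorem 1 and $\overline\Delta_{\rm opt}\le\overline\Delta_{\rm aware}$. ∎

## VI. Identical Links

The links of $\mathcal N_m$ play different roles. We now consider a network in which they all play the same role. Divide $n=m^3$ links into $k=m^2$ groups of size $m\ge2$. Two links conflict exactly when they belong to different groups, and $h_i=1$ for all $i$.

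With constant rates, a group that runs many transmissions at once holds the medium for an exponentially long time. With age-proportional rates, a group that has waited transmits in a burst. Its links then become young together and release the medium.

**Theorem 3.** On this network, every choice of constant rates gives $\overline\Delta=\Omega(n/\log n)$. Age-aware CSMA with the common coefficient $a=1/(4m^2)$ gives $\Delta_i=O(n^{2/3}\log n)$ for every link. Hence the gain is $\Omega(n^{1/3}/\log^2n)$.

*Proof.* See Appendix E. ∎

## VII. Conclusion

In the idealized CSMA model on general conflict graphs, the largest gain of age-proportional back-off over optimized constant rates is $\Theta(n/\log n)$. Neither higher-degree rates nor centralized control can improve this order. The gain remains polynomial for identical links with a common coefficient. For that restricted class, our bounds leave the largest gain between the orders $n^{1/3}/\log^2n$ and $n/\log n$. Its exact order, and the effect of collisions, remain open.

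## References

[1] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" in *Proc. IEEE INFOCOM*, 2012.

[2] R. D. Yates and S. K. Kaul, "The age of information: Real-time status updating by multiple sources," *IEEE Trans. Inf. Theory*, 2019.

[3] A. Maatouk, M. Assaad, and A. Ephremides, "On the age of information in a CSMA environment," *IEEE/ACM Trans. Netw.*, 2020. See also arXiv:1901.00481.

[4] A. Maatouk, M. Assaad, and A. Ephremides, "Age-aware stochastic hybrid systems: Stability, solutions, and applications," arXiv:2109.03919.

[5] I. Kadota, A. Sinha, E. Uysal-Biyikoglu, R. Singh, and E. Modiano, "Scheduling policies for minimizing age of information in broadcast wireless networks," *IEEE/ACM Trans. Netw.*, 2018.

[6] R. Talak, S. Karaman, and E. Modiano, "Optimizing information freshness in wireless networks under general interference constraints," arXiv:1803.06467.

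[7] V. Tripathi, N. Jones, and E. Modiano, "Fresh-CSMA: A distributed protocol for minimizing age of information," arXiv:2212.03087.

[8] Y. Chen, S. Fan, Z. Zhao, I-H. Hou, and I. Kadota, "Analysis and optimization of age of information in large-scale random access networks," arXiv:2610.27612.

[9] N. Bouman, S. Borst, and J. van Leeuwaarden, "Delay performance and mixing times in random-access networks," arXiv:1305.3774.

[10] A. Zocca, S. Borst, and J. van Leeuwaarden, "Slow transitions, slow mixing and starvation in dense random-access networks," arXiv:1403.3325.

[11] M. Lotfinezhad and P. Marbach, "Throughput-optimal random access with order-optimal delay," in *Proc. IEEE INFOCOM*, 2011.

[12] L. Jiang and J. Walrand, "A distributed CSMA algorithm for throughput and utility maximization in wireless networks," *IEEE/ACM Trans. Netw.*, 2010.

[13] D. Aldous and J. A. Fill, *Reversible Markov Chains and Random Walks on Graphs*, monograph, 2002.

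[14] M. J. Wainwright and M. I. Jordan, "Graphical models, exponential families, and variational inference," *Found. Trends Mach. Learn.*, 2008.

[15] P. Diaconis and D. Stroock, "Geometric bounds for eigenvalues of Markov chains," *Ann. Appl. Probab.*, 1991.

## Appendix A: Proof of Lemma 3

**(a)** Let $\sigma$ be the time of the first start. At every later start, the age $x$ equals the time since the preceding start. The sum of these ages up to time $\tau$ is therefore at most $\tau$. Starts have intensity $ax\mathbf 1_{\rm free}$, so the compensation formula gives

$$\mathbb E\int_{\sigma\wedge\tau}^\tau ax^2\,\mathbf 1_{\rm free}\,ds\le\mathbb E[\tau].$$

Since $ax\le\frac{\sqrt a}2(1+ax^2)$, the expected number of later starts is at most $\sqrt a\,\mathbb E[\tau]$. The first new transmission and one already in progress account for the additional $2$.

**(b)** Realize the link using independent durations $S_1,S_2,\dots$ and independent unit exponentials $\xi_0,\xi_1,\dots$. Start $r+1$ occurs when the starting rate, integrated from start $r$, reaches $\xi_r$. For $r=0$, the integral runs from time zero. For $r\ge1$, define $G_r>0$ by

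$$a\big(S_rG_r+G_r^2/2\big)=\xi_r .$$

After transmission $r$, the age grows from $S_r$, and the rate accumulates only while the link is free. Between starts $r$ and $r+1$, the link is thus free for at most $G_r$ and silent for at least $G_r$.

Likewise, the free time before the first start is at most $\sqrt{2\xi_0/a}$, whose mean is at most $\sqrt{2/a}$. Splitting the following integral at $s=h$ gives

$$\mathbb E[G_r]=\int_0^\infty\frac{e^{-as^2/2}}{1+ahs}\,ds\le\frac{\ln(1+\gamma)+1}{ah}.$$

The event that start $r$ occurs by time $t$ is independent of $G_r$. The expected number of starts by time $t$ is at most $1+t/h$. Multiplying these bounds proves (b).

**(c)** If $S_r\le h$ and $\xi_r\ge3/2$, then $G_r\ge h/\gamma$. These events are independent over $r$, and each has probability $(1-e^{-1})e^{-3/2}>0.14$.

Let $N=\lfloor t/(2h)\rfloor$, and let $S_0$ be the remaining duration of a transmission in progress at time zero, if any. By Chebyshev's inequality, both of the following hold with probability $1-O(h/t)$:

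- $S_0+\dots+S_N\le3t/4$;
- at least $t/(20h)$ indices $1\le r<N$ satisfy $G_r\ge h/\gamma$.

On this event, either the link is silent for at least $t/4$, or it completes $N$ new transmissions by time $t$. In the second case, it is silent for at least $\sum_{r=1}^{N-1}G_r\ge t/(20\gamma)$. ∎

## Appendix B: Proof of Proposition 2

Let $u$ be admissible in (1). Keeping only the terms with $j=i$ in $\mathcal E(u)$ gives $\mathcal E(u)\ge(\pi_i/h_i)\mathbb E_{\nu_i}[u^2]$. Therefore,

$$|\mathbb E_{\nu_i}u|\le\sqrt{\mathcal E(u)\,h_i/\pi_i}.\tag{4}$$

Link $i$ is free with probability at least $\pi(\emptyset)=1/Z$. Hence $|\nu_i(q)-\pi(q)|\le Z\pi(q)$ for all $q$, and

$$|\mathbb E_\pi u-\mathbb E_{\nu_i}u|\le Z\,\mathbb E_\pi|u-u(\emptyset)|.\tag{5}$$

Removing the links of $q$ one at a time shows that

$$|u(q)-u(\emptyset)|\le\sum_{q'\subseteq q}\sum_{j\in q'}|u(q')-u(q'\setminus j)| .$$

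The product form gives $\pi(q\supseteq q')\le\prod_{j\in q'}\lambda_j=Z\pi(q')$. By Cauchy–Schwarz,

$$\mathbb E_\pi|u-u(\emptyset)|\le Z\sum_{q'}\pi(q')\sum_{j\in q'}|u(q')-u(q'\setminus j)|\le Z\Big(\mathcal E(u)\sum_j\pi_jh_j\Big)^{1/2}.\tag{6}$$

Combining (4)–(6), we obtain

$$\frac{(\mathbb E_\pi u)^2}{\mathcal E(u)}\le\frac{2h_i}{\pi_i}+2Z^4\sum_j\pi_jh_j .$$

Lemma 2 completes the proof. ∎

## Appendix C: Proof of Proposition 3

Let $Y$ be a sum of independent Bernoulli variables with mean $\mu$. Markov's inequality applied to $2^{Y}$ and $2^{-Y}$ gives

$$\Pr(Y\ge r)\le2^{-r}e^{\mu},\qquad\Pr(Y\le r)\le2^re^{-\mu/2}.\tag{7}$$

Fix the rates. Let $M$ be the number of active sensors, and put $K=\lceil30\ln n\rceil$. If $\mathbb E_\pi M<16K+1$, then Lemma 2 and Cauchy–Schwarz give

$$n\overline\Delta\ge\sum_i\frac1{\pi_{v_i}}\ge\frac{m^2}{16K+1},$$

which is the required bound.

Suppose instead that $\mathbb E_\pi M\ge16K+1$. When $c$ is active, $M=0$. Given that $c$ is silent and given the state of $g$, the variable $M$ is a sum of independent Bernoulli variables. Let $\mu_0,\mu_1$ be its two conditional means.

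The intervals $(r/2,2r)$ for $r\in\{K,4K,16K\}$ are disjoint, so one of them contains neither mean. For this $r$, (7) gives $\pi(M=r)\le e^{-r/6}\le n^{-5}$. On the other hand,

$$\pi(M\ge r)\ge\frac{\mathbb E_\pi M-r}m\ge\frac1m .$$

The function $u=\mathbf 1\{M\ge r\}$ vanishes when $c$ is active, and $\mathcal E(u)=r\,\pi(M=r)\le mn^{-5}$. Lemma 2 gives $\Delta_c\ge n^5/m^3\ge n^2$, so $\overline\Delta\ge n$. ∎

## Appendix D: Proof of Proposition 4

Fix $T=10^6$, $\theta=(72T)^{-2}$, and $L=144T$, so that $\theta L^2=4$. We verify the hypothesis of Lemma 4 for each link. Every $o(1)$ below refers to $m\to\infty$ and is uniform in the initial state.

**Step 1: A quiet block.** Call a block of length $T$ *quiet* if $g$ and $c$ are silent throughout it. We claim that, from any state and for each $i$,

$$\Pr\big([0,T]\text{ is quiet, and }p_i\text{ or }v_i\text{ makes no start in it}\big)\le0.002+o(1).\tag{8}$$

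Suppose first that the block is quiet and $p_i$ makes no start in $[T/4,3T/4]$. Outside an event of probability $o(1)$, the key is silent on $[T/2,3T/4]$, with age at least $T/4$. By Lemma 3(c), outside another such event, $b_i$ is silent for at least $T/(80m^7)$ during this interval. The key is free at these times, so its integrated rate is at least $T^2/320$. By (3), this case has probability at most $e^{-T^2/320}+o(1)$.

Suppose next that the block is quiet, $p_i$ starts in $[T/4,3T/4]$, and $v_i$ makes no start in $[0,T]$. Outside an event of probability $e^{-T/4}$, the sensor is silent on $[T/4,T]$, with age at least $T/4$. Outside an event of probability $T^{-1/2}$, the first transmission of $p_i$ starting after $T/4$ lasts at least $m^{-5}T^{-1/2}$. It keeps $b_i$ silent, so $v_i$ is free and accumulates an integrated rate of at least $\sqrt T/4$. By (3), this case has probability at most $e^{-T/4}+T^{-1/2}+e^{-\sqrt T/4}$. Adding the two cases proves (8).

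**Step 2: Keys and sensors.** Divide $[0,72T]$ into $72$ blocks. By Lemma 3(a), each of $g$ and $c$ has on average at most three transmissions meeting this interval. A transmission of remaining duration $S$ meets at most $2+S/T$ blocks, which is at most three on average.

The expected number of blocks that are not quiet is therefore at most $18$. A quiet block exists with probability at least $3/4$. Applying (8) to each block, both $p_i$ and $v_i$ start by time $72T$ with probability at least $3/4-0.144-o(1)\ge1/2$.

**Step 3: The gate.** By Lemma 3(a), the expected total active time of all keys in $[0,3L]$ is at most

$$m\cdot m^{-5}\big(2+3Lm^{7/2}\big)=O(m^{-1/2}).$$

Suppose that $g$ makes no start in $[0,3L]$. Outside an event of probability $e^{-L/2}+o(1)$, it is then free for at least $L$ time units in $[L,3L]$, with age at least $L$. Its integrated rate is at least $4$. By (3), the gate starts within $3L$ with probability at least $1/2$.

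**Step 4: Blockers.** Move the time origin to a start of $g$, and condition on this transmission lasting at least $t\ge1$. This event has probability $e^{-t/2}$ and is independent of the other clocks. During $[0,t]$, the blockers, sensors, and hub evolve as the network obtained by deleting $g$ and the keys.

In this reduced network, $b_i$ is free whenever $v_i$ is free. By Lemma 3(b), the expected free time of $b_i$ is $O(tm^{-7}\log m)$. Hence, for every $A>0$,

$$\mathbb E\big[\#\{\text{starts of }v_i\text{ in }[0,t]\text{ at age at most }A\}\big]=O\big(At\,m^{-2}\log m\big).\tag{9}$$

Take $t=A=8$. Every start of $v_i$ in $[0,8]$ after the first occurs at age at most $8$. Its expected active time is therefore at most $2+o(1)$.

If $b_i$ makes no start, then $[0,8]$ is covered by the active time of $v_i$, the free time of $b_i$, and a transmission of $b_i$ already in progress. Their expected total is at most $2+o(1)$. By Markov's inequality, $b_i$ starts with conditional probability at least $1/2$. Together with Step 3, this shows that from any state $b_i$ starts within $3L+8$ with probability at least $e^{-4}/4$.

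Lemma 4 now applies, with absolute constants, to every link except $c$.

**Step 5: The hub.** By Lemma 4 and a union bound, there is $B=O(\log m)$ such that, from any state, all sensor ages at time $B$ are at most $B$ with probability at least $1/2$. The gate then starts within $3L$ with probability at least $1/2$. Its transmission lasts at least $t=\ln m+2L$ with probability $e^{-L}m^{-1/2}$.

Condition on these three events and move the origin to that start. All sensor ages during $[0,t]$ are at most $A=B+3L+t$. Summing (9) over $i$, the probability that any sensor starts in $[0,t]$ is $O(m^{-1}\log^3m)$. Transmissions of the sensors and the hub that are already in progress all end by time $t-L$, except with probability at most $e^{-L}+e^{-L/2}$.

Outside these exceptional events, a hub that makes no start is free throughout $[t-L,t]$, with age at least $L$. By (3), this has probability at most $e^{-4}$. The hub therefore starts with conditional probability at least $1/2$.

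We conclude that, from every state, $c$ starts within time $O(\log m)$ with probability $\Omega(m^{-1/2})$. Lemma 4 gives $\Delta_c=O(\sqrt m\log m)$ and the moment bounds. ∎

## Appendix E: Proof of Theorem 3

### Constant rates

Let $M_j$ be the number of active links in group $j$. Put $M=\sum_jM_j$ and $K=\lceil30\ln n\rceil$. If $\mathbb E_\pi M<K+2$, then Lemma 2 and Cauchy–Schwarz give $\overline\Delta\ge n/(K+2)$.

Suppose that $\mathbb E_\pi M\ge K+2$. Given that all other groups are silent, $M_j$ is a sum of independent Bernoulli variables with some mean $\mu_j$. Conditioning on the first active link of the group gives $\mathbb E_\pi[M_j\mid M_j\ge1]\le1+\mu_j$. The events $\{M_j\ge1\}$ are disjoint, so groups with $\mu_j<K$ contribute at most $K+1$ to $\mathbb E_\pi M$.

Some group therefore has $\mu_j\ge K$ and $\mathbb E_\pi M_j\ge1/k$. For $u=\mathbf 1\{M_j\ge1\}$, we have $\mathbb E_\pi u\ge1/n$. By (7), $\mathcal E(u)=\pi(M_j=1)\le2n^{-15}$. Lemma 2 shows that every link outside this group has average age at least $n^{13}/2$, so $\overline\Delta\ge n$.

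### Age-proportional rates

A *turn* is a maximal interval during which some link is active. Outside turns, the network is *idle*. Each turn belongs to one group, and every silent link of that group is free during it. Put

$$\ell=\sum_{r=1}^m\frac1r,\qquad T=1000k\ell,\qquad\beta=\frac4{amT}.$$

Note that $1/a=4k$, $m\sqrt a=1/2$, and $aT=250\ell$.

**Step 1: The length of a turn.** Place the time origin within a turn, and let $\tau$ be its remaining length. Call a start a *repeat* if the same link has already started since the origin. By Lemma 3(a), repeats in $[0,\tau\wedge t]$ have expected total duration at most $\frac12\mathbb E[\tau\wedge t]$. Letting $t\to\infty$, we find that $\mathbb E[\tau]$ is at most twice the expected time covered by the other transmissions. There are at most two of those per link, so from any state

$$\mathbb E[\tau]\le4m.\tag{10}$$

Now let the turn begin at the origin, with all ages in its group at least $w$. Each link has at most one transmission that is not a repeat. Until it starts, its rate during the turn is at least $aw$. These transmissions therefore end by time $\max_i\xi_i/(aw)+\max_iS_i$, where each maximum is over at most $m$ independent unit exponentials. Hence

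$$\mathbb E[\tau]\le2\min\Big\{m,\ \ell\Big(1+\frac1{aw}\Big)\Big\}.\tag{11}$$

**Step 2: The ages at the end of a turn.** For a turn beginning at the origin, let $W$ be $a$ times the sum of the ages in its group when it ends. We claim that

$$\mathbb E[W]\le3\,\mathbb E[\tau].\tag{12}$$

Let $M(t)$ be the number of active links, and let $r(t)$ be the total starting rate during the turn. The turn ends at rate $\mathbf 1\{M=1\}$. By compensation,

$$\mathbb E[r(\tau-)]=\mathbb E\int_0^\tau r(t)\,\mathbf 1\{M(t)=1\}\,dt .$$

The right side is the expected number of jumps of $M$ from $1$ to $2$. Each such jump is matched by a jump from $2$ to $1$, and these occur at rate at most $2$. Thus $\mathbb E[r(\tau-)]\le2\mathbb E[\tau]$. The last link to finish has age at most $\tau$ and adds at most $a\tau\le\tau$ to $W$. This proves (12).

**Step 3: Idle time.** We claim that, from any idle state, the idle time in $[0,T]$ is at least $\beta$ with probability at least $7/8$.

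Let $\zeta$ be the earlier of $T$ and the moment at which the idle time reaches $\beta$. Let $B$ be the total length of the turns beginning in $[0,\zeta]$. By (10), $\mathbb E[B]\le T+4m<\infty$.

Turns beginning before time $1/a$ contribute at most $1/a+4m\le8k$ to $\mathbb E[B]$. A later turn that is the first of its group has $w\ge1/a$. By (11), such turns contribute at most $4k\ell$ in total.

It remains to count turns of groups that have already had one. Consider an idle time at which the latest turn of group $j$ ended $s_j\le T$ time units ago, with value $W_j$. The group opens a new turn at rate $W_j+ams_j$, and all its ages are at least $s_j$. By (11), this rate times the mean length of the new turn is at most

$$2mW_j+2m\ell(as_j+1)\le2mW_j+4m\ell aT .$$

The sum of the $W_j$ never exceeds the sum of $W$ over all turns counted in $B$. Applying (12) at the beginning of each turn, the latter sum has mean at most $3\mathbb E[B]$. Summing over groups and integrating over at most $\beta$ units of idle time, we obtain

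$$\mathbb E[B]\le8k+4k\ell+6m\beta\,\mathbb E[B]+16k\ell .$$

Since $6m\beta=24/(250\ell)<1/2$, it follows that $\mathbb E[B]\le56k\ell$. If the idle time in $[0,T]$ is less than $\beta$, then $B\ge T-\beta\ge T/2$. This has probability at most $0.112<1/8$, which proves the claim.

**Step 4: Every link is served.** Fix a group and an arbitrary initial state. By (10) and Step 3, the following events all hold with probability at least $7/8-16m/T$:

- any turn in progress at time zero ends by $T/2$;
- the network is idle at some time in $[3T/2,2T]$;
- at least $\beta$ units of idle time accumulate within $T$ of the first such time.

Suppose that they hold and the group opens no turn in $[0,3T]$. Then none of its links starts in $[T/2,3T]$, and all its ages are at least $T$ from time $3T/2$ onward. Its integrated rate is at least $amT\beta=4$. By (3), the group opens a turn within $3T$ with probability at least $7/8-16m/T-e^{-4}\ge1/2$.

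Now fix a link $i$ of this group, and apply the last bound from time $T$. With probability at least $1/2$, the group opens a turn in $[T,4T]$. If $i$ has not yet started, it is then free with rate at least $aT\ge1$. It starts within one time unit, and before the opening transmission ends, with probability at least $(1-e^{-2})/2>0.4$.

Thus, from every state, link $i$ starts within $4T+1$ with probability at least $1/5$. Lemma 4 gives

$$\Delta_i\le10(4T+2)=O(m^2\log m)=O(n^{2/3}\log n).\qquad∎$$
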